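# Sharp Bounds on the Sparsity of the H-Based Eddy Current Formulation in Multiply Connected Conductors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The H-based formulation of the eddy current equations uses a scalar potential in the insulator and one curl-free loop field for each of the $g$ handles of the conductor. We determine how sparse these fields can be made. Consider shape-regular tetrahedral meshes of a convex domain with $N$ cells, and let $g$ lie between a large constant and a small multiple of $N$. In the worst case, the total support of the best loop fields has the exact order
$$N\sqrt{\gamma\log\gamma},\qquad \gamma=\min\{g,N^{2/3}\}.$$
The lower bound is attained on uniform meshes. It extends to the sparsity pattern of the lowest order edge element matrix, in every basis of the discrete space. For $g\ge N^{2/3}$, this pattern can exceed that of the nested dissection factors of a vector potential matrix by a factor of order $\sqrt{\log N}$. For disjoint closed wires, with $g$ large and at most a small multiple of $N^{2/3}/\log N$, the exact order is $N\sqrt g$.

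**Keywords:** Eddy current equations; H-based formulation; multiply connected conductors; cohomology basis; sparse matrices; lower bounds

**AMS Subject Classification:** 65N30, 78M10, 65F50, 05C38

## 1. Introduction

This paper concerns the cost of the H-based formulation of low-frequency electromagnetism. In this formulation, the magnetic field is a vector unknown only in the conductor. In the insulator it is written as $\nabla\psi+\sum_{j=1}^g\alpha_j\mathbf T_j$, where $g$ is the number of handles and the curl-free *loop fields* $\mathbf T_j$ are fixed in advance. Tröltzsch and Valli [18] brought this model into optimal control because it needs far fewer unknowns than a vector potential. They take harmonic loop fields and compute them before the optimization starts.

However, the unknowns $\alpha_j$ are not local. On a mesh with $N$ cells, a vector potential matrix has $O(N)$ entries, while the loop fields together may occupy on the order of $gN$ cells. One is free to add gradients to these fields and to recombine them. It is natural to hope that a good choice gives a system of linear size.

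Our aim is to find out exactly how far the formulation of [18] can be improved in this way. We set
$$\Lambda(N,g)=N\sqrt{\gamma\log(\gamma+1)},\qquad\gamma=\min\{g,N^{2/3}\}.\tag{1.1}$$
For $g_0\le g\le c_0N$, we construct conductors on uniform meshes for which *every* system of loop fields has total support at least $c\Lambda(N,g)$ (Theorem 3.5). Conversely, on every shape-regular mesh of a convex domain, however strongly graded, total support $C\Lambda(N,g)$ can be achieved (Theorem 4.5). Thus the factor $g$ can always be reduced to $\sqrt{g\log g}$, and for $g\le N^{2/3}$ it cannot in general be reduced further. Both theorems also cover packages of independent wires, where the logarithm disappears in the range stated above. The consequences for the matrix are drawn in Section 5.

The construction of loop fields, or of the equivalent cutting surfaces, has been studied since the work of Kotiuga [12]. We mention the spanning tree and linking number method of [1], the solver of [15], and the algorithms of [5, 6]. The average cost reported in [6] is $O(gN)$. To our knowledge, no general bound on the total support better than the trivial $O(gN)$ was known, nor any superlinear lower bound valid for all choices.

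Several of our tools come from other fields. The routing of wires follows Kolmogorov and Barzdin [11], see also [10]. The graphs of large girth are those of Erdős and Sachs [7], and the union bound over currents is modelled on distance estimates for random codes [9]. The upper bound uses randomly shifted dissections as in [3] and the light cycle bases of Rizzi [16]. It is related to the deformation theorem [8], to geometric separators [14], and to nested dissection for null space bases [17]. The exponent $4/3$ is familiar from crossing numbers of thick knots [4].

## 2. The H-based model and its loop fields

### 2.1. Geometry and meshes

Throughout, $\log$ is the logarithm to base 2, and homology has complex coefficients.

**Assumption 2.1 (Geometry).** *The domain $\Omega\subset\mathbb R^3$ is a bounded open convex polyhedron. It carries a conforming mesh of $N$ closed tetrahedra, called cells. Each cell $K$ contains a ball of radius $h_K/\vartheta$, where $h_K=\operatorname{diam}K$. The conductor $\Omega_C$ is a Lipschitz open set whose closure is a union of cells and lies in $\Omega$. The insulator $\Omega_I=\Omega\setminus\operatorname{cl}\Omega_C$ is connected. The common first Betti number of $\Omega_C$ and $\Omega_I$ is $g\ge1$.*

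The letters $c,C$ denote positive constants that depend at most on $\vartheta$.

**Lemma 2.2.** *There are $c_1,C_1>0$, depending only on $\vartheta$, such that:*

1. *each cell touches at most $C_1$ cells, itself included;*
2. *touching cells satisfy $h_{K'}\le C_1h_K$;*
3. *if $\operatorname{dist}(K,K')\le c_1h_K$, then $K$ and $K'$ touch.*

*Proof.* The first two properties are standard consequences of shape regularity. For the third, add the hat functions of the four vertices of $K$. The sum equals 1 on $K$ and vanishes on every cell that does not touch $K$. Its gradient is bounded by $C/h_K$, and this is also a Lipschitz constant because $\Omega$ is convex. □

### 2.2. Loop fields and their currents

The state space of [18] can be identified with the space of all $\mathbf H\in H(\operatorname{curl};\Omega)$ that are curl-free in $\Omega_I$. On it, the state equation is governed by the form
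$$a[\mathbf H,\mathbf W]=\int_{\Omega_C}\sigma^{-1}\operatorname{curl}\mathbf H\cdot\operatorname{curl}\overline{\mathbf W}+i\omega\int_\Omega\mu\mathbf H\cdot\overline{\mathbf W},\tag{2.1}$$
and the adjoint equation by its adjoint. Here $\sigma$ is the conductivity, $\mu$ the permeability, and $\omega\neq0$ the angular frequency. We denote by $V_h$ the subspace of lowest order Nédélec fields. Their degrees of freedom are the line integrals along the mesh edges.

A curl-free field $\mathbf T\in L^2(\Omega_I)^3$ is locally a gradient. It therefore has a well-defined period along each closed curve $\zeta\subset\Omega_I$, and it is a gradient in $\Omega_I$ if and only if all its periods vanish. By Alexander duality, the linking number is a nondegenerate pairing between $H_1(\Omega_I)$ and $H_1(\Omega_C)$. Hence there is a unique class $I(\mathbf T)\in H_1(\Omega_C)$ such that
$$\oint_\zeta\mathbf T\cdot d\mathbf s=\operatorname{lk}(\zeta,I(\mathbf T))\qquad\text{for all }\zeta.\tag{2.2}$$
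This is Ampère's law, and we call $I(\mathbf T)$ the *current* of $\mathbf T$. See [1, 2] for this background.

**Definition 1.** Curl-free fields $\mathbf T_1,\dots,\mathbf T_g\in L^2(\Omega_I)^3$ form a *system of loop fields* if their classes modulo gradients are a basis of the curl-free fields modulo gradients. Equivalently, their currents are a basis of $H_1(\Omega_C)$. We write $s(\mathbf T)$ for the number of cells in $\operatorname{cl}\Omega_I$ on which $\mathbf T$ does not vanish almost everywhere. The *total support* of the system is $\sum_js(\mathbf T_j)$.

The fields in this definition need not be finite element functions. Our lower bound therefore applies to conforming elements of any degree.

**Remark 1.** For constant scalar $\mu$, the harmonic fields $\boldsymbol\rho_j$ of [18] are real analytic, so each of them occupies every cell of the insulator. Keeping only their tangential traces does not make them sparse. Their normal traces vanish, so by unique continuation their tangential traces cannot vanish on any face of the interface.

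## 3. Conductors without sparse loop fields

### 3.1. Bundles of wires

We tile space by the closed unit cubes centred at the points of $\mathbb Z^3$ and split each cube into six tetrahedra in the standard way. If $\Omega$ is a cube made of $L^3$ unit cubes, we obtain the *uniform mesh*, with $N=6L^3$ and $\vartheta=9$.

For a finite subgraph $Y$ of the grid $\mathbb Z^3$, let $[Y]$ be the union of the unit cubes centred at $2v$, for the vertices $v$ of $Y$, and at $v+w$, for its edges $vw$. This is a regular neighbourhood of the graph $2Y$. In particular, its complement is connected.

Near a corner of the tiling, $[Y]$ is either empty or consists of one octant and some of its three neighbours. In the latter case it is a Lipschitz hypograph in the direction of a space diagonal. Thus $\Omega_C=\operatorname{int}[Y]$ satisfies Assumption 2.1 whenever $[Y]\subset\Omega$ and $Y$ contains a cycle.

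**Lemma 3.1 (Routing).** *Let $R\subset\mathbb Z^2$ be a rectangle with at most $2n$ points in each row and column. Partition $R$ into groups of at most three points. Then the grid box $(2R+\{0,1\}^2)\times\{0,\dots,24n\}$ contains vertex-disjoint trees, one for each group. The tree of a group meets the plane $x_3=0$ exactly in the points $(2p,0)$ with $p$ in that group. For a group of two points, the tree is a path between them.*

*Proof.* A group shares a row or column with fewer than $12n$ other groups. We can therefore colour the groups with $1,\dots,12n$ so that such groups get different colours.

In a group of colour $k$, fix a point $(a_0,b_0)$. For each point $(a,b)$ of the group, take the path
$$\begin{aligned}(2a,2b,0)&\to(2a,2b,2k-1)\to(2a,2b+1,2k-1)\to(2a_0+1,2b+1,2k-1)\\&\to(2a_0+1,2b+1,2k)\to(2a_0+1,2b_0+1,2k).\end{aligned}$$
Its vertices have one of the three forms
$$(2a,2b,*),\qquad(*,2b+1,2k-1),\qquad(2a_0+1,*,2k).$$
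By parity, vertices of different forms are distinct. A vertex of the first form determines the point $(a,b)$. One of the second form determines a row and a colour, and one of the third form a column and a colour. In each case it determines the group.

So the connected graphs built for different groups are disjoint. In each of them, keep a minimal connected subgraph that contains the starting points. □

Let $1\le n\le L/400$, and let $q\ge2$ be the largest even integer with $qn\le L/200$. Then
$$qn\ge L/400.\tag{3.1}$$
Let $G$ be a graph whose edge set $\mathcal E$ has $n^2$ elements and whose vertices have degree 1, 2 or 3. Loops are allowed.

Divide $\{0,\dots,qn-1\}^2$ into $n\times n$ blocks $R_1,\dots,R_{q^2}$. Since $q$ is even, we can number them so that consecutive blocks share a side, and so do $R_{q^2}$ and $R_1$. Choose bijections $\pi_i:\mathcal E\to R_i$, called *arrangements*. We build a grid graph $Y$ in three steps.

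1. For each $i$ and each $e\in\mathcal E$, take the vertical path from $(2\pi_i(e),0)$ to $(2\pi_i(e),qn)$. This is the *strand* with label $e$ in the $i$th *bundle*.
2. For $1\le i<q^2$, apply Lemma 3.1 to $R_i\cup R_{i+1}$ to join the strands with equal labels. Do this above the bundles for odd $i$ and, after reflection, below them for even $i$. Each label $e$ now gives one long path, the *wire* $e$.
3. The free ends of the wires are the lower ends of the bundles $1$ and $q^2$. Apply Lemma 3.1 below these two bundles to join the ends according to the vertices of $G$.

The boxes used in steps 2 and 3 are disjoint. Contracting the trees of step 3 turns $Y$ into a subdivision of $G$. Consequently, a class in $H_1(Y)$ is an assignment of currents to the wires that satisfies Kirchhoff's law on $G$.

We choose $\Omega$ with its centre within distance 1 of the origin. Since $[Y]\subset\{|x|_\infty\le26qn+1\}$, we have $[Y]\subset\Omega$. For a small absolute constant $c$, the part $\{x_1<-10\}$ of $\Omega$ has room for $cN$ further disjoint rings, each the thickening of a unit grid square. We call them *spare rings*. They will serve to adjust $g$.

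### 3.2. Random arrangements

Two neighbouring wires with opposite currents can be spanned by a narrow ribbon. We must arrange the wires so that no current can benefit much from such cancellations.

**Definition 2.** Put $\varepsilon=2^{-100}/26$. Let $A\subset\mathcal E$ have $k\ge1$ elements, and set $d=\lfloor\varepsilon n/\sqrt k\rfloor$. For an arrangement $\pi:\mathcal E\to R$, a label $e\in A$ is *isolated* if the square
$$\{p\in\mathbb Z^2:|p-\pi(e)|_\infty\le d\}$$
lies in $R$ and contains no other point of $\pi(A)$. We say that $\pi$ *spreads* $A$ if at least $k/2$ labels of $A$ are isolated.

**Lemma 3.2.** *A uniformly random arrangement fails to spread a given set of $k$ labels with probability at most $512^{-k}$.*

*Proof.* If $d=0$, all labels are isolated. Let $d\ge1$, so that $k\le\varepsilon^2n^2\le n^2/2$.

Reveal the positions of the labels one at a time. Call a position *bad* if its square leaves $R$ or contains an earlier position, and *good* otherwise. At each step, at most
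$$4dn+k(2d+1)^2\le(4\varepsilon+9\varepsilon^2)n^2\le13\varepsilon n^2$$
positions are bad, and at least $n^2/2$ are available. The conditional probability of a bad step is therefore at most $26\varepsilon=2^{-100}$. The probability of at least $k/10$ bad steps is at most $2^k2^{-10k}=512^{-k}$.

Suppose there are fewer than $k/10$ bad steps. Good positions have mutual distance greater than $d$, so the square of a bad position contains at most four good ones. A label that is not isolated is either bad or lies in the square of a bad position. Hence fewer than $5k/10$ labels are not isolated. □

**Lemma 3.3 (Support of a field with given current).** *Let the conductor consist of $\operatorname{int}[Y]$ and any number of spare rings. Let $\mathbf T\in L^2(\Omega_I)^3$ be curl-free, and let $A$ be the set of wires on which $I(\mathbf T)$ is nonzero. If $|A|=k\ge1$ and at least half of the arrangements $\pi_i$ spread $A$, then*
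$$s(\mathbf T)\ge c\,\frac{N\sqrt k}{n}.$$

*Proof.* Suppose that $\pi_i$ spreads $A$, that $e$ is isolated, and that $p=\pi_i(e)$. For integers $0\le j\le d$ and $0<t<2qn$, consider the square frame formed by the unit cubes with centres
$$(x,t),\qquad x\in\mathbb Z^2,\quad|x-4p|_\infty=2j+1.$$
At these heights, $[Y]$ consists only of the thickened strands, whose centres have $x\in4\mathbb Z^2$. The interior of the frame therefore lies in $\Omega_I$.

Since $e$ is isolated, the closed curve through the centres of these cubes encloses exactly one strand with nonzero current. By (2.2), the period of $\mathbf T$ along this curve is nonzero. So $\mathbf T$ is nonzero on some cell of the frame.

The positions of two isolated labels, in the same bundle or in different ones, have distance at least $d+1$. As $4(d+1)>2(2d+1)$, no two of our frames have a cube in common. Their number is at least
$$\frac{q^2}2\cdot\frac k2\cdot(d+1)(2qn-1)\ge\frac\varepsilon4\,\frac{(qn)^3\sqrt k}{n}.$$
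The claim follows from (3.1). □

It remains to choose $G$ so that every nonzero current uses many wires, while only few sets of wires can carry a current. Recall that the *cycle rank* of a graph is the dimension of its space of 1-cycles.

**Lemma 3.4.** *For all sufficiently large $m$, there is a graph $G$ with $m$ edges, degrees between 1 and 3, and cycle rank at least $m/16$, with the following properties. The support of every nonzero 1-cycle has at least $\frac12\log m$ edges. For each $k$, at most $128^k$ sets of $k$ edges are supports of 1-cycles.*

*Proof.* Put $v=\lfloor2m/3\rfloor$ and $r=\lfloor\log v\rfloor-1$. For large $m$, we have $r\ge\frac12\log m$. On $v$ vertices, take an edge-maximal simple graph with degrees at most 3 and no cycle shorter than $r$.

By maximality, any two vertices of degree less than 3 are within distance $r-2$. So there are fewer than $2^{r-1}\le v/4$ such vertices. The number of edges thus lies between $9v/8$ and $m$, and the cycle rank is at least $v/8\ge m/16$. Remove isolated vertices, and add isolated edges until there are $m$ edges.

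By Kirchhoff's law, the support of a 1-cycle has no vertex of degree one. Each of its components therefore contains a cycle, and so has $j\ge\frac12\log m$ edges.

A connected set of $j$ edges is traced by a walk of $2(j-1)$ steps in the line graph, whose degrees are at most 4. For $j\ge\frac12\log m$, the number of these sets is at most $m\,16^j\le64^j$. Finally, there are $2^{k-1}$ ordered lists of component sizes with sum $k$. This gives the bound $128^k$. □

### 3.3. The lower bound

**Theorem 3.5 (Lower bound).** *There are absolute constants $c,c_0,g_0>0$ with the following properties on the uniform mesh with $N=6L^3$ cells.*

(a) *For $g_0\le g\le c_0N$, there is a conductor with first Betti number $g$ for which every system of loop fields satisfies*
$$\sum_{j=1}^gs(\mathbf T_j)\ge c\,\Lambda(N,g).$$

(b) *For $g_0\le g\le c_0N^{2/3}/\log N$, there is a conductor made of $g$ disjoint solid tori for which every system of loop fields satisfies*
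$$\sum_{j=1}^gs(\mathbf T_j)\ge c\,N\sqrt g.$$

*Proof.* (a) Put $n=\lfloor\min\{\sqrt g,L/400\}\rfloor$. Then $n$ is large if $g_0$ is large, and $n^2$ is comparable to $\gamma$. Take $G$ from Lemma 3.4 with $m=n^2$. Its cycle rank $g'$ lies between $n^2/16$ and $n^2\le g$.

By Lemmas 3.2 and 3.4, a random arrangement fails to spread the support of some nonzero 1-cycle with probability at most
$$\sum_{k\ge1}128^k\,512^{-k}=\tfrac13.$$
Fix an arrangement that spreads all these supports, and use its translates in all bundles. Add $g-g'$ spare rings, which is possible if $c_0$ is small.

The space $H_1(\Omega_C)$ is the direct sum of $H_1(Y)$ and the homology of the spare rings. In any basis of it, at least $g'$ members have a nonzero component in $H_1(Y)$. Each such component is nonzero on at least $\log n$ wires. Lemma 3.3 gives
$$\sum_js(\mathbf T_j)\ge g'\,c\,\frac{N\sqrt{\log n}}n\ge c\,Nn\sqrt{\log n}\ge c\,\Lambda(N,g).$$

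(b) Put $n=\lfloor\sqrt g\rfloor$. For small $c_0$, we have $n\le L/400$ and, by (3.1), $q^2\ge\log n^2$. Let $G$ consist of $n^2$ disjoint loops. Then $Y$ consists of $n^2$ disjoint simple closed curves.

This time, choose the $q^2$ arrangements independently at random. For a given set of $k$ labels, the probability that at least half of them fail to spread it is at most
$$2^{q^2}512^{-kq^2/2}\le8^{-kq^2}.$$
There are at most $n^{2k}\le2^{kq^2}$ such sets, and $\sum_{k\ge1}4^{-kq^2}<1$. So there is a choice for which every nonempty set is spread by at least half of the arrangements.

Add $g-n^2$ spare rings. As in (a), at least $n^2$ of the loop fields satisfy $s(\mathbf T_j)\ge cN/n$. □

**Remark 2.** Remeshing does not help. These conductors contain no ball of radius 2, so in any mesh satisfying Assumption 2.1 their cells have diameter at most $2\vartheta$. The frames in Lemma 3.3 lie within a bounded distance of the conductor. By Lemma 2.2, all cells that meet a frame have diameter at most $C$, and so each of them meets boundedly many frames. Both lower bounds thus hold on every such mesh, with $N$ still standing for $6L^3$ and with $c$ depending on $\vartheta$.

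## 4. Construction of sparse loop fields

### 4.1. A random dyadic decomposition

We now allow any configuration that satisfies Assumption 2.1. After scaling and translation, $\operatorname{cl}\Omega\subset(0,1)^3$. Choose $u$ uniformly at random in $[0,1]^3$, and put $Q_0=[0,2]^3-u$. The *dyadic cubes* are the closed cubes obtained from $Q_0$ by repeated division into eight children.

Let $\mathcal Q$ be the set of dyadic cubes whose interior contains a cell. It is a finite tree with root $Q_0$. For $Q\in\mathcal Q$, let $\Sigma_Q$ be the union of the boundaries of its eight children. Let $B_Q$ be the set of cells that meet $\Sigma_Q$, and put $b_Q=|B_Q|$. For $\tau>0$, define
$$\Phi(\tau)=\sum_{Q\in\mathcal Q}b_Q\min\{b_Q,\tau\}.$$

**Lemma 4.1.** *For every $\tau>0$, we have $\mathbb E\,\Phi(\tau)\le CN\sqrt\tau$.*

*Proof.* Let $Q\in\mathcal Q$ have side $\ell$. Since $Q$ contains a cell, parts 2 and 3 of Lemma 2.2 show that every cell meeting $Q$ has diameter at most $C\ell$.

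For each $K\in B_Q$, take a ball of radius $c_1h_K/2$ centred at a point of $K\cap\Sigma_Q$. If two of these balls meet, their cells touch. So no point lies in more than $C_1$ of the balls. Each ball cuts a disc of the same radius from one of the nine planes that carry $\Sigma_Q$, and this disc lies within distance $C\ell$ of $Q$. Comparing areas, we obtain
$$\sum_{K\in B_Q}h_K^2\le C\ell^2.$$
If $b_Q>t>0$, it follows that at least half of the cells in $B_Q$ satisfy $\ell\ge c\sqrt t\,h_K$. Writing $\ell(Q)$ for the side of $Q$, we find
$$\sum_{Q:\,b_Q>t}b_Q\le2\,\#\{(K,Q):K\in B_Q,\ \ell(Q)\ge c\sqrt t\,h_K\}.$$

Fix a cell $K$ and a dyadic side $\ell$. At most $C$ cubes $Q\in\mathcal Q$ of this side have $K\in B_Q$, since the existence of one forces $h_K\le C\ell$. There are none unless $K$ meets a plane of the shifted grid of spacing $\ell/2$. That event has probability at most $6h_K/\ell$.

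Summing the geometric series over $\ell\ge c\sqrt t\,h_K$, and then summing over $K$, we get
$$\mathbb E\sum_{Q:\,b_Q>t}b_Q\le\frac{CN}{\sqrt t}.$$
Integration over $0<t<\tau$ proves the claim. □

For a nonempty connected union of cells $Z$, define
$$\mathcal Q(Z)=\{Q\in\mathcal Q:\Sigma_Q\cap Z\ne\emptyset\}.$$
Let $Q_Z$ be the smallest dyadic cube whose interior contains $Z$. Then
$$\mathcal Q(Z)=\{Q\in\mathcal Q:Q\subset Q_Z,\ Q\cap Z\ne\emptyset\}.\tag{4.1}$$
Indeed, if $Q\subset Q_Z$ meets $Z$, then $Z$ is connected and does not lie in the interior of a child of $Q$, so it meets $\Sigma_Q$. If $Q\not\subset Q_Z$, then $\Sigma_Q$ misses the interior of $Q_Z$. In particular, $\mathcal Q(Z)$ is a nonempty connected subtree of $\mathcal Q$.

### 4.2. The field of a single loop

Let $\mathcal G$ be the graph whose vertices are the cells of the conductor, two cells being adjacent if they share a face. Its degrees are at most 4.

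We view a simple cycle $z$ of $\mathcal G$ as the closed polygon through the barycentres of its cells and of their common faces. These polygons generate $H_1(\Omega_C)$, because any closed curve in $\Omega_C$ can be moved off the mesh edges and then straightened in each cell. If $Z$ is the union of the cells of $z$, we set
$$\operatorname{cost}(z)=\sum_{Q\in\mathcal Q(Z)}b_Q.$$

The next proof uses a spanning tree and linking numbers, as in [1]. The tree is now adapted to the individual loop.

**Lemma 4.2.** *For each simple cycle $z$ of $\mathcal G$, there is a field $\mathbf T_z\in V_h$ with integer degrees of freedom and current $[z]$ that is nonzero on at most $\operatorname{cost}(z)$ cells of $\Omega$.*

*Proof.* Consider the following open sets: the exterior $\mathbb R^3\setminus Q_Z$, and the interiors of those children of cubes in $\mathcal Q(Z)$ that do not meet $Z$. These sets are pairwise disjoint, simply connected, and disjoint from $z$. Let $E_0$ be the set of mesh edges that are contained in one of them. A closed path in $E_0$ stays in a single set, so it has linking number zero with $z$.

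Extend a spanning forest of $E_0$ to a spanning tree of the graph of all mesh edges. Give $\mathbf T_z$ the degree of freedom zero on the edges of this tree. On every other edge, give it the linking number of $z$ with the fundamental cycle of that edge. Then the degrees of freedom vanish on $E_0$. By linearity,
$$\oint_\zeta\mathbf T_z\cdot d\mathbf s=\operatorname{lk}(\zeta,z)$$
for every closed edge path $\zeta$.

The polygon $z$ crosses no face of an insulating cell. By Stokes' theorem, $\operatorname{curl}\mathbf T_z$ vanishes on these cells. Thus $\mathbf T_z\in V_h$, and its current is $[z]$.

Finally, let $K$ be a cell that belongs to no $B_Q$ with $Q\in\mathcal Q(Z)$. Either $K$ lies outside $Q_Z$, or it lies in the interior of a child $Q'\notin\mathcal Q(Z)$ of some cube of $\mathcal Q(Z)$. In the latter case $Q'\in\mathcal Q$, so $Q'\cap Z=\emptyset$ by (4.1). In both cases all edges of $K$ belong to $E_0$, and $\mathbf T_z$ vanishes on $K$. □

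### 4.3. The choice of the loops

The following result is essentially due to Rizzi [16]. We include the proof because we need the bound in terms of the cycle rank.

**Lemma 4.3 (Light cycle bases).** *Let a graph have cycle rank at most $r$ and nonnegative edge weights with sum $W$. Then its cycle space has a basis of simple cycles whose weights add up to at most $CW\log(r+1)$.*

*Proof.* Delete vertices of degree at most one for as long as possible. If a component is then a cycle, record it and delete it.

Otherwise, regard the maximal paths whose inner vertices have degree two as single edges. The resulting multigraph has minimum degree at least 3, and hence at most $2r$ vertices. Breadth-first search finds a cycle made of at most $C\log(r+1)$ of these paths. Record this cycle and delete the heaviest of its paths.

Repeat until nothing is left. Each recorded cycle lowers the cycle rank by one and contains an edge that no later cycle uses. So the recorded cycles form a basis. The weight of each is at most $C\log(r+1)$ times the weight deleted with it. □

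For $\mathcal X\subset\mathcal Q$, let $\mathcal G_{\mathcal X}$ be the subgraph of $\mathcal G$ induced by the cells $K$ with $\mathcal Q(K)\subset\mathcal X$.

**Lemma 4.4.** *A subgraph of $\mathcal G_{\mathcal X}$ with cycle rank at most $r$ has a basis of simple cycles with total cost at most*
$$C\sum_{Q\in\mathcal X}b_Q\min\{r,\ b_Q\log(r+1)\}.$$

*Proof.* Only cubes of $\mathcal X$ contribute to the cost. Call $Q\in\mathcal X$ *light* if $b_Q\log(r+1)\le r$. Give each cell the weight
$$w(K)=\sum_{Q\text{ light},\ K\in B_Q}b_Q,$$
and give the edge $KK'$ the weight $w(K)+w(K')$. The edge weights add up to at most $4\sum_{Q\text{ light}}b_Q^2$.

Take the basis of Lemma 4.3. The light cubes contribute to the cost of a cycle no more than its weight. In total, they contribute at most $C\log(r+1)\sum_{Q\text{ light}}b_Q^2$. Every other cube contributes at most $rb_Q$, since there are at most $r$ cycles. □

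**Theorem 4.5 (Upper bound).** *Under Assumption 2.1, there is a system of loop fields $\mathbf T_1,\dots,\mathbf T_g\in V_h$ with integer degrees of freedom such that*
$$\sum_{j=1}^g\#\{K:\mathbf T_j\ne0\text{ on }K\}\le C\,\Lambda(N,g).$$
*If every component of $\Omega_C$ has first Betti number at most one, the right-hand side can also be taken to be $CN\sqrt g$. The constant $C$ depends only on $\vartheta$.*

*Proof.* By Lemma 4.2, it suffices to find a shift $u$ and simple cycles of small total cost whose classes span $H_1(\Omega_C)$. A basis can then be selected from them.

(i) Let $g\le N^{2/3}$, and put $\lambda=\log(g+1)$. Take a spanning forest of $\mathcal G$, and add $g$ edges whose fundamental cycles give a basis of $H_1(\Omega_C)$. This subgraph has cycle rank $g$. Lemma 4.4, with $\mathcal X=\mathcal Q$, gives a basis of total cost at most $C\lambda\,\Phi(g/\lambda)$. By Lemma 4.1, for some shift this is at most $CN\sqrt{g\lambda}$.

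(ii) Let $g>N^{2/3}$. Put $\lambda=\log N$ and $\tau_0=C_2N^{2/3}$. If $C_2$ is large, Lemma 4.1 and Markov's inequality give a shift for which both
$$\Phi(\tau_0)<\tau_0^2\qquad\text{and}\qquad\lambda\sum_{j\ge0}\Phi\big(2^{-j/2}\tau_0/\lambda\big)\le CN\sqrt{\lambda\tau_0}.\tag{4.2}$$
The first inequality forces $b_Q<\tau_0$ for all $Q$. Hence $\sum_Qb_Q^2=\Phi(\tau_0)<\tau_0^2$.

We decompose the tree $\mathcal Q$ recursively, giving each node $Q$ the mass $b_Q^2$. Every subtree $\mathcal X$ has a node $Q^*$ whose removal leaves components $\mathcal X_1,\mathcal X_2,\dots$ of at most half the mass of $\mathcal X$. We remove this node and continue with the components. The subtrees at depth $j$ of this recursion are disjoint and have mass at most $2^{-j}\tau_0^2$. For each of them, therefore,
$$b_{Q^*}\le2^{-j/2}\tau_0.\tag{4.3}$$

By (4.1), the sets $\mathcal Q(K)$ are nonempty and connected. For adjacent cells, $\mathcal Q(K)\cup\mathcal Q(K')=\mathcal Q(K\cup K')$ is connected as well. It follows that deleting the cells of $B_{Q^*}$ from $\mathcal G_{\mathcal X}$ leaves exactly the disjoint union of the graphs $\mathcal G_{\mathcal X_i}$.

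Let $\mathcal H_{\mathcal X}$ consist of a spanning forest of this union and of all edges of $\mathcal G_{\mathcal X}$ that have an endpoint in $B_{Q^*}$. Its cycle rank is at most $4b_{Q^*}\le4N$. Subtracting fundamental cycles of the forest shows that the cycles of $\mathcal H_{\mathcal X}$ and of the graphs $\mathcal G_{\mathcal X_i}$ span the cycle space of $\mathcal G_{\mathcal X}$. By induction, the cycles of all the graphs $\mathcal H_{\mathcal X}$ span the cycle space of $\mathcal G=\mathcal G_{\mathcal Q}$.

Apply Lemma 4.4 to each $\mathcal H_{\mathcal X}$. In view of (4.3) and (4.2), the total cost is at most
$$C\sum_{j\ge0}\sum_{Q\in\mathcal Q}b_Q\min\{2^{-j/2}\tau_0,\ \lambda b_Q\}=C\lambda\sum_{j\ge0}\Phi\big(2^{-j/2}\tau_0/\lambda\big)\le CN^{4/3}\sqrt{\log N}.$$

(iii) Suppose that every component has first Betti number at most one. In each component with a handle, choose a simple cycle with nonzero homology class. These $g$ cycles have no cell in common, so at most $\min\{g,b_Q\}$ of them use a cell of $B_Q$. Their total cost is at most $\Phi(g)$, which for some shift is at most $CN\sqrt g$. □

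## 5. The finite element matrix

One might try to avoid the lower bound by giving up the splitting into a potential and loop fields. We show that no other basis of $V_h$ does better.

**Definition 3.** For a basis $\mathcal B$ of $V_h$, let $P(\mathcal B)$ be the number of ordered pairs of basis functions that are both nonzero on some common cell.

This is the size of the sparsity pattern of the matrix of (2.1), that is, the number of entries touched by cellwise assembly. It is the same for the state equation and the adjoint equation.

**Theorem 5.1 (Size of the system).**

(a) *For the conductors of Theorem 3.5(a), every basis $\mathcal B$ of $V_h$ satisfies $P(\mathcal B)\ge c\,\Lambda(N,g)$. Moreover, fix $\mathcal B$, $\sigma$ and $\omega$. Then, for almost every cellwise constant symmetric positive definite $\mu$, the matrix has at least $c\,\Lambda(N,g)$ nonzero entries.*

(b) *Under Assumption 2.1, if $g\le N^{2/3}$, there is a basis with $P(\mathcal B)\le C\,\Lambda(N,g)$.*

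*Proof.* (a) By Lemma 4.2, the currents of the elements of $V_h$ span $H_1(\Omega_C)$. Hence $\mathcal B$ contains a system of loop fields $\mathbf T_1,\dots,\mathbf T_g$.

Among the insulating cells on which $\mathbf T_j$ is nonzero, select $k_j\ge s(\mathbf T_j)/C_1$ cells that pairwise do not touch. Pick one vertex of each. The gradients of the corresponding hat functions belong to $V_h$, and their restrictions to the selected cells are linearly independent. So at least $k_j$ members of $\mathcal B$ are nonzero on one of these cells. Summing over $j$ and using Theorem 3.5, we obtain the bound on $P(\mathcal B)$.

Each pair $\mathbf v,\mathbf w$ just counted overlaps on an insulating cell $K$, where both fields are nonzero constant vectors. The corresponding entry is an affine function of $\mu|_K$ with linear part $i\omega|K|\,\mu\mathbf v\cdot\overline{\mathbf w}$. This part is not identically zero on the real symmetric matrices, because $\mathbf v\otimes\overline{\mathbf w}+\overline{\mathbf w}\otimes\mathbf v\ne0$. The entry therefore vanishes only for a null set of permeabilities.

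(b) We take the usual basis. It consists of the edge functions of the edges not contained in $\operatorname{cl}\Omega_I$, the gradients of the hat functions of all but one of the vertices in $\operatorname{cl}\Omega_I$, and the loop fields of Theorem 4.5. At most ten functions of the first two kinds are nonzero on any cell. Consequently,
$$P(\mathcal B)\le100N+C\Lambda(N,g)+g^2.$$
Since $g\le N^{2/3}$, we have $g^2\le N\sqrt g\le\Lambda(N,g)$. □

In a lowest order vector potential formulation, each cell carries boundedly many unknowns, and two unknowns interact only through a common cell. On the uniform mesh, nested dissection without pivoting then gives triangular factors whose pattern has $O(N^{4/3})$ entries [13, 14]. Theorem 5.1(a) thus has the following consequence.

**Corollary 5.2.** *For large $N=6L^3$ and $N^{2/3}\le g\le c_0N$, there are conductors for which the pattern of the H-based matrix has at least $cN^{4/3}\sqrt{\log N}$ entries in every basis of $V_h$. This exceeds the pattern of the complete nested dissection factors of the vector potential matrix, on the same mesh, by a factor of at least $c\sqrt{\log N}$.*

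**Remark 3.** These results concern explicitly stored bases and the patterns of the associated matrices. They do not affect the saving in the number of unknowns emphasized in [18]. Nor do they bound the cost of methods that apply the loop fields implicitly or impose the curl constraint by multipliers. The bounds are asymptotic, and the constants in Section 3 are far too small to predict the mesh size at which the effect becomes visible.
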